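\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gauss}{\mathrm{N}}
\newcommand{\nustar}{\nu^{\star}}

\title{Diffusion Flow Matching: A Short Proof of the\\ KL Bound without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Flow Matching (DFM) generates samples by discretizing a diffusion that has the time marginals of a mixture of Brownian bridges. Gentiloni Silveri, Durmus and Conforti proved that, with step size $h$ and no early stopping, the discretization error in Kullback--Leibler (KL) divergence is $\mathcal O(hd^3)$, under eighth-moment conditions on the data and on the score of the coupling. We give a short proof of their theorem that uses no stochastic calculus and never differentiates the drift. The Gaussian log-Sobolev inequality reduces the error to conditional expectations of a single random vector, and these are controlled by the Cauchy--Schwarz inequality and a telescoping sum. The proof also strengthens the theorem: the error is $\mathcal O(hd^2)$, fourth moments suffice, and the time grid is arbitrary.
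\end{abstract}

\section{Introduction}

A generative model turns samples of an accessible distribution $\mu$ into approximate samples of a target $\nustar$ that is known through data. Diffusion Flow Matching (DFM) \cite{peluchetti,albergo,shi} does so in finite time. One couples $\mu$ and $\nustar$, joins each pair of endpoints by a Brownian bridge, and learns by regression the drift of a diffusion with the same time marginals. Samples are then drawn with the Euler--Maruyama scheme.

How many steps does this scheme need? When it is run up to the terminal time, the first answer in Kullback--Leibler (KL) divergence was given in \cite{gcd24}, with an error of order $hd^4$ for step size $h$ in dimension $d$. The main theorem of Gentiloni Silveri, Durmus and Conforti \cite[Theorem~1]{gdc26} lowers this to $hd^3$. Both proofs follow the drift along the continuous-time diffusion. Most of their length goes into estimating its derivatives near the two ends of the time interval. We show that these estimates can be avoided altogether.

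\paragraph{Our contribution}
\begin{enumerate}
\item[(1)] \textbf{Without early stopping.} Theorem~\ref{thm:main} is an explicit KL bound on an arbitrary grid. It implies \cite[Theorem~1]{gdc26} in full and improves it by a factor $d$ (Corollary~\ref{cor:source}). The proof consists of four short lemmas and one summation. It quotes only the chain rule and data processing inequality for KL, and the Gaussian log-Sobolev inequality.
\item[(2)] \textbf{With early stopping.} A few more lines give Theorem~\ref{thm:early}, which covers the other two KL bounds of \cite{gdc26}. The improved rate in this regime is due to Han \cite{han}; we include it because the same lemmas prove it.
\end{enumerate}
The Wasserstein bound of \cite{gdc26} is a separate result, with different hypotheses, and is not considered here.

\paragraph{Notation}
We write $|x|$ for the Euclidean norm and $\|Y\|_p=\E[|Y|^p]^{1/p}$ for a random vector $Y$. For probability measures $\zeta,\xi$, we set $\mathbf m_p[\zeta]=\int|x|^p\dd\zeta$ and $\KL(\zeta|\xi)=\int\log(\dd\zeta/\dd\xi)\dd\zeta$, the latter being $+\infty$ unless $\zeta\ll\xi$. A measure and its Lebesgue density share the same symbol. The heat kernel $p_t(\cdot|x)$ is the density of $\gauss(x,2t\Id)$. The space $W^{1,1}(\R^d)$ consists of the integrable functions with an integrable weak gradient; for positive $q$ in this space, $\nabla\log q$ means $\nabla q/q$. The symbol $\lesssim$ hides universal constants. Rates quoted as powers of $d$ refer to data and scores of size $\mathcal O(\sqrt d)$.

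\section{Diffusion Flow Matching}

\paragraph{Markovian projection.}
Let $\pi$ be a coupling of two probability measures $\mu$ and $\nustar$ on $\R^d$. Draw $(X_0,X_1)\sim\pi$ and an independent standard Brownian motion $W$. The \emph{stochastic interpolant} is
\begin{equation}\label{eq:interpolant}
X_t=(1-t)X_0+tX_1+\sqrt2\,(W_t-tW_1),\qquad t\in[0,1].
\end{equation}
We denote the law of $X_t$ by $\nustar_t$. Two familiar properties of the Brownian bridge will be used. First, $(X_{1-t})_{t\in[0,1]}$ is the interpolant with endpoints $(X_1,X_0)$. Second, for $0\le s<t\le1$ and $\tau=t-s$,
\begin{equation}\label{eq:step}
X_t=X_s+\tau V_s+\sigma Z,\qquad V_s=\frac{X_1-X_s}{1-s},\qquad \sigma^2=\frac{2\tau(1-t)}{1-s},
\end{equation}
where $Z\sim\gauss(0,\Id)$ is independent of $(X_0,X_s,X_1)$.

The \emph{mimicking drift} is $\beta_t(x)=\E[V_t|X_t=x]$, for $t<1$. The Markovian projection of the interpolant is the diffusion with drift $\beta_t$ and noise coefficient $\sqrt2$, whose time marginals are the $\nustar_t$ \cite{gyongy,gcd24}. It motivates the algorithm but does not enter our proofs.

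\paragraph{Approximation of the Markovian projection.}
Fix a grid $0=t_0<\dots<t_N\le1$, and put $h_{k+1}=t_{k+1}-t_k$ and $h=\max_kh_k$. Let $\hat\beta_k:\R^d\to\R^d$ be a measurable estimate of $\beta_{t_k}$, written $s_{\theta^\star}(t_k,\cdot)$ in \cite{gdc26}. The sampler is
\begin{equation}\label{eq:sampler}
\hat X_0\sim\mu,\qquad \hat X_{t_{k+1}}=\hat X_{t_k}+h_{k+1}\hat\beta_k(\hat X_{t_k})+\sqrt{2h_{k+1}}\,G_{k+1},
\end{equation}
where the $G_k$ are standard Gaussian vectors, independent of each other and of $\hat X_0$. We denote the law of $\hat X_{t_k}$ by $\hat\nu_{t_k}$. Early stopping means that $t_N<1$.

\section{Main Results}

Both theorems use the following two assumptions.

\begin{assumption}[Drift approximation]\label{h:drift}
For some $\varepsilon\ge0$,
\[
\sum_{k=0}^{N-1}h_{k+1}\,\|\hat\beta_k(X_{t_k})-\beta_{t_k}(X_{t_k})\|_2^2\le\varepsilon^2.
\]
\end{assumption}
This condition involves only the marginals $\nustar_{t_k}$. It is therefore the same as Assumption H1 of \cite{gdc26}, which is written in terms of the Markovian projection.

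\begin{assumption}[Moment condition]\label{h:moment}
$D:=\|X_1-X_0\|_4<\infty$.
\end{assumption}
Throughout the paper we set
\[
K=D+2\sqrt d.
\]

\paragraph{KL convergence without early stopping.}
To reach time $1$, we ask for regularity of the coupling.

\begin{assumption}[Score integrability of the coupling]\label{h:score}
$\pi$ has a positive $\mathrm C^1$ density on $\R^{2d}$, and $J:=\|\nabla_{x_1}\log\pi(X_0,X_1)\|_4<\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Assume \ref{h:drift}, \ref{h:moment} and \ref{h:score}, and let $t_N=1$. Then
\[
\KL(\nustar|\hat\nu_1)\le\frac{\varepsilon^2}{4}+h\Big(K^2+\frac12\Big)(D+2J)^2.
\]
\end{theorem}

The first term is the cost of learning the drift and the second is the cost of discretizing time. Under the hypotheses of \cite{gdc26}, the bound reads as follows.

\begin{corollary}\label{cor:source}
Take the uniform grid of $[0,1]$ with step $h=1/N$, and assume \ref{h:drift}. Suppose that $\mathbf m_8[\mu],\mathbf m_8[\nustar]\lesssim d^4$, and that $\pi$ has a positive density with $\log\pi\in\mathrm C^1$ and $\|\nabla\log\pi\|_{\mathrm L^8(\pi)}<\infty$. Then
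\begin{align}
\KL(\nustar|\hat\nu_1)&\lesssim\varepsilon^2+h\big(d+\|\nabla\log\pi\|_{\mathrm L^4(\pi)}^2\big)d\label{eq:new}\\
&\lesssim\varepsilon^2+h(h^{1/2}+1)\big(d^2+\|\nabla\log\pi\|_{\mathrm L^8(\pi)}^4\big)d.\label{eq:old}
\end{align}
\end{corollary}

Inequality \eqref{eq:old} is \cite[Theorem~1]{gdc26}. By \eqref{eq:new}, when the score has size $\mathcal O(\sqrt d)$, a KL error of order $\varepsilon^2$ is reached in $\mathcal O(d^2/\varepsilon^2)$ steps, in place of $\mathcal O(d^3/\varepsilon^2)$.

\paragraph{KL convergence with early stopping.}
If the sampler stops before time $1$, the coupling need not have a density.

\begin{theorem}\label{thm:early}
Assume \ref{h:drift} and \ref{h:moment}, and let $t_N=1-\delta$ with $0<\delta<1$. Then
\[
\KL(\nustar_{1-\delta}|\hat\nu_{1-\delta})\le\frac{\varepsilon^2}{4}+K^4\sum_{k=0}^{N-1}\frac{h_{k+1}^2}{(1-t_k)(1-t_{k+1})}.
\]
The sum is at most $h/\delta$. If $h_k\le\kappa(1-t_k)$ for all $k$, it is also at most $\kappa\log(1/\delta)$.
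\end{theorem}

Under the normalization $\mathbf m_8[\mu],\mathbf m_8[\nustar]\lesssim d^4$ used in the proofs of \cite{gdc26}, we have $K^4\lesssim d^2$. A constant step then gives an error $\lesssim\varepsilon^2+hd^2/\delta$, which implies \cite[Theorem~2]{gdc26}. The schedule of \cite[Theorem~3]{gdc26} satisfies the last condition with $\kappa=2h$. It gives an error $\lesssim\varepsilon^2+hd^2\log(1/\delta)$, which implies that theorem. If $1-\delta$ is not a grid point, one shortens the last step; this preserves both \ref{h:drift} and the condition on the steps.

\section{Related works and comparison with existing literature}

\paragraph{KL convergence bounds.}
\emph{Non-early stopping.} The only earlier bounds we know for general couplings and the unsmoothed target are those of \cite{gcd24,gdc26}. The proof in \cite{gdc26} applies Girsanov's theorem and It\^o's formula along the Markovian projection. It expands $(\partial_t+\beta_t\cdot\nabla+\Delta)\beta_t$ into six terms, each containing three derivatives of heat kernels. These are integrated against a weight in time, using moment estimates from \cite{gcd24} for the forward and backward equations of the interpolant. A limiting argument then reaches $t=1$. Our proof needs none of these steps. It does retain two ideas from \cite{gcd24,gdc26}: the drift is a conditional expectation of the score of $\pi(x_0,x_1)/p_1(x_1|x_0)$, and the two halves of $[0,1]$ should be treated in opposite directions of time.

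\emph{Early stopping.} The closest work in method is that of Han \cite{han}. Han applies the chain rule to the transitions of the interpolant between consecutive grid points, as we do, and bounds each term by entropy estimates for Gaussian mixtures. On a geometric grid this gives a discretization error $\mathcal O((D^4\log(1/\delta)+d^2\log^2(1/\delta))/N)$ for any coupling. That bound diverges as $\delta\to0$ and, as noted in \cite{han}, does not imply the full-horizon results of \cite{gcd24,gdc26}. What we add is the use of the log-Sobolev inequality with the two-time identity \eqref{eq:key} below, followed by a summation from both ends. This removes the divergence.

\emph{Two-sided early stopping and smoothing.} Liu et al.\ \cite{liu} treat more general interpolants on a time interval that stays away from both $0$ and $1$. Guan et al.\ \cite{guan} treat an interpolation with constant Gaussian smoothing, and bound the KL error with respect to the smoothed target.

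\paragraph{Origin of the tools.}
Reeves and Pfister \cite{rp} analyze diffusion samplers in discrete time, through the chain rule and a telescoping sum of mean-square errors; see also \cite{wainwright}. Telescoping arguments appear earlier in \cite{cdg,benton}, and \cite{cdg} uses finite Fisher information to dispense with early stopping. In those works the comparison process is Markov, whereas the interpolant in general is not. A discrete-time Markovian projection appears in \cite[Appendix~E]{shi}. Lemma~\ref{lem:score} is an instance of the classical rule that the score of a marginal is a conditional expectation of the joint score, as in \cite{blachman}. Lemma~\ref{lem:gauss} adapts the standard way of bounding a difference of expectations by a Hellinger distance; see, for example, \cite{ds}.

\section{Methodology}

The quantity $\KL(\nustar|\hat\nu_1)$ depends only on terminal laws, so each Euler step may be compared with any transition that carries $\nustar_s$ to $\nustar_t$. We choose the law of $X_t$ given $X_s$. If $q_{s,t}(y|x)$ is its density, define the \emph{two-time drift}
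\begin{equation}\label{eq:B}
B_{s,t}=2\nabla_y\log q_{s,t}(X_t|X_s)+\frac{X_t-X_s}{t-s}.
\end{equation}
For an Euler transition, this formula would return the frozen drift. The log-Sobolev inequality shows that a step costs at most $(t-s)/4$ times the mean conditional variance of $B_{s,t}$ given $X_s$, apart from the learning error (Lemma~\ref{lem:entropy}).

Under \ref{h:score}, all the two-time drifts are conditional expectations of one random vector (Lemma~\ref{lem:score}):
\begin{equation}\label{eq:key}
B_{s,t}=\E[U|X_s,X_t],\qquad U=X_1-X_0+2\nabla_{x_1}\log\pi(X_0,X_1).
\end{equation}
We must therefore measure how much $X_t$ improves the prediction of $U$ from $X_s$. In the first half of the time interval, the increment \eqref{eq:step} has a signal of order $\tau$ and a noise of order $\sqrt\tau$. The gain in mean square is thus $\mathcal O(\tau)$ (Lemmas~\ref{lem:gauss} and~\ref{lem:bridge}). In the second half, time reversal shows that $X_s$ adds only $\mathcal O(\tau)$ to the prediction from $X_t$. What remains is the difference between the qualities of the predictions from $X_t$ and from $X_s$, and these differences telescope. The complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:kl}.

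\section{Conclusion}

The KL guarantee of \cite{gdc26} follows from the two-time marginals of the interpolant, with no regularity theory for its Markovian projection. This route also halves the number of moments required and saves a factor $d$. We do not know whether the remaining dependence $d^2$ can be made linear for general couplings.

\appendix

\section{Preliminaries}\label{app:prelim}

Assumption \ref{h:moment} is in force throughout the appendices.

\subsection{On the relative entropy}

We quote two standard facts. The chain rule and data processing \cite[Chapter~2]{pw} give, for probability measures $\zeta,\xi$ and Markov kernels $P,Q$ on $\R^d$,
\begin{equation}\label{eq:chain}
\KL(\zeta P|\xi Q)\le\KL(\zeta|\xi)+\int\KL\big(P(x,\cdot)|Q(x,\cdot)\big)\,\zeta(\dd x).
\end{equation}
The Gaussian log-Sobolev inequality \cite{gross} gives, for $\gamma=\gauss(m,2\tau\Id)$ and any positive probability density $q\in W^{1,1}(\R^d)$,
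\begin{equation}\label{eq:lsi}
\KL(q|\gamma)\le\tau\int|\nabla\log q-\nabla\log\gamma|^2\,q\,\dd y.
\end{equation}
This is the usual inequality applied to $\sqrt{q/\gamma}$, which lies in the Gaussian Sobolev space $W^{1,2}(\gamma)$ whenever the right side is finite.

Call a pair of times $s<t$ \emph{regular} if, for $\nustar_s$-almost every $x$, the law of $X_t$ given $X_s=x$ has a positive density $q_{s,t}(\cdot|x)\in W^{1,1}(\R^d)$. For such a pair, $B_{s,t}$ is well defined by \eqref{eq:B}.

\begin{lemma}\label{lem:entropy}
Assume \ref{h:drift}, and suppose that every pair $t_k<t_{k+1}$ is regular. Then, with $B_k=B_{t_k,t_{k+1}}$,
\[
\KL(\nustar_{t_N}|\hat\nu_{t_N})\le\frac{\varepsilon^2}4+\frac14\sum_{k=0}^{N-1}h_{k+1}\,\big\|B_k-\E[B_k|X_{t_k}]\big\|_2^2.
\]
\end{lemma}

\begin{proof}
Let $s=t_k$, $t=t_{k+1}$ and $\tau=t-s$. The Euler transition from $x$ is $\gamma=\gauss(x+\tau\hat\beta_k(x),2\tau\Id)$, for which $-2\nabla\log\gamma(y)=(y-x)/\tau-\hat\beta_k(x)$. Hence \eqref{eq:chain} and \eqref{eq:lsi} give
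\[
\KL(\nustar_t|\hat\nu_t)\le\KL(\nustar_s|\hat\nu_s)+\frac\tau4\,\|B_k-\hat\beta_k(X_s)\|_2^2.
\]
The gradient of a function in $W^{1,1}(\R^d)$ has integral zero. Together with \eqref{eq:step}, this yields $\E[B_k|X_s]=\E[X_t-X_s|X_s]/\tau=\beta_s(X_s)$. By orthogonality,
\[
\|B_k-\hat\beta_k(X_s)\|_2^2=\|B_k-\E[B_k|X_s]\|_2^2+\|\beta_s(X_s)-\hat\beta_k(X_s)\|_2^2.
\]
Sum over $k$, using \ref{h:drift} and $\nustar_0=\hat\nu_0=\mu$.
\end{proof}

\subsection{On Gaussian observations}

\begin{lemma}\label{lem:gauss}
Let $S,F,V$ be random vectors in $\R^d$ with $F,V\in\mathrm L^4$. Let $Y=V+\sigma Z$, where $\sigma>0$ and $Z\sim\gauss(0,\Id)$ is independent of $(S,F,V)$. Then
\[
\big\|\E[F|S,Y]-\E[F|S]\big\|_2^2\le4\sigma^{-2}\,\|F\|_4^2\,\|V\|_4^2.
\]
\end{lemma}

\begin{proof}
Suppose first that $S$ is constant. Let $V'$ be a copy of $V$ independent of $(F,V)$, and let $f$ and $g$ be the random densities of $\gauss(V,\sigma^2\Id)$ and $\gauss(V',\sigma^2\Id)$. The density of $Y$ is $p=\E f=\E g$. With $m(y)=\E[F|Y=y]$, Bayes' formula gives, pointwise in $y$,
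\[
p\,(m-\E F)=\E[F(f-g)]=\E\big[F(\sqrt f-\sqrt g)(\sqrt f+\sqrt g)\big].
\]
Since $\E[(\sqrt f+\sqrt g)^2]\le4p$, the Cauchy--Schwarz inequality yields
\[
p\,|m-\E F|^2\le4\,\E\big[|F|^2(\sqrt f-\sqrt g)^2\big].
\]
Now $\int(\sqrt f-\sqrt g)^2\dd y=2-2e^{-|V-V'|^2/(8\sigma^2)}\le|V-V'|^2/(4\sigma^2)$. Integrating in $y$, we obtain
\[
\|m(Y)-\E F\|_2^2\le\sigma^{-2}\,\E\big[|F|^2|V-V'|^2\big]\le4\sigma^{-2}\|F\|_4^2\|V\|_4^2.
\]
For general $S$, apply this bound conditionally on $S$ and take expectations, using the Cauchy--Schwarz bound $\E\big[\E[|F|^4|S]^{1/2}\,\E[|V|^4|S]^{1/2}\big]\le\|F\|_4^2\|V\|_4^2$.
\end{proof}

\subsection{On the stochastic interpolant}

\begin{lemma}\label{lem:bridge}
Let $0\le s<t<1$. Then $\|V_s\|_4^2\le K^2/(1-s)$. Moreover, if $F\in\mathrm L^4$ is an $\R^d$-valued function of $(X_0,X_s,X_1)$, then
\[
\big\|\E[F|X_s,X_t]-\E[F|X_s]\big\|_2^2\le\frac{2(t-s)}{1-t}\,K^2\|F\|_4^2.
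\]
\end{lemma}

\begin{proof}
By \eqref{eq:interpolant}, $V_s=X_1-X_0-\sqrt{2s/(1-s)}\,G$ with $G$ standard Gaussian. Since $\|G\|_4^4=d(d+2)\le4d^2$, we get $\|V_s\|_4\le D+2\sqrt{d/(1-s)}\le K/\sqrt{1-s}$. Next, apply Lemma~\ref{lem:gauss} with $S=X_s$ and $Y=X_t-X_s=\tau V_s+\sigma Z$, as in \eqref{eq:step}. The claim follows because $4\sigma^{-2}\|\tau V_s\|_4^2\le2\tau K^2/(1-t)$.
\end{proof}

\begin{lemma}\label{lem:score}
Under \ref{h:score}, every pair $0\le s<t\le1$ is regular, and $B_{s,t}=\E[U|X_s,X_t]$ with $U$ as in \eqref{eq:key}.
\end{lemma}

\begin{proof}
Put $\tilde\pi(x_0,x_1)=\pi(x_0,x_1)/p_1(x_1|x_0)$ and $u=2\nabla_{x_1}\log\tilde\pi$, so that $U=u(X_0,X_1)$. For $0<s<t<1$, the density of $(X_0,X_s,X_t,X_1)$ at $(x_0,x,y,x_1)$ is
\[
\tilde\pi(x_0,x_1)\,p_s(x|x_0)\,p_{t-s}(y|x)\,p_{1-t}(x_1|y).
\]
Substitute $x_0=x+a$ and $x_1=y+b$, and let $\Gamma=\gauss(0,2s\Id)\otimes\gauss(0,2(1-t)\Id)$. Then $(X_0-X_s,X_1-X_t,X_s,X_t)$ has density
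\[
\rho(a,b,x,y)=\tilde\pi(x+a,y+b)\,p_{t-s}(y|x)
\]
with respect to $\Gamma(\dd a,\dd b)\,\dd x\,\dd y$. This also holds if $s=0$ or $t=1$: the corresponding heat kernel is then absent, and the corresponding factor of $\Gamma$ is the point mass at $0$.

The function $\rho$ is positive and $\mathrm C^1$, and
\[
2\nabla_y\rho=\Big(u(x+a,y+b)-\frac{y-x}{t-s}\Big)\rho.
\]
The right side is integrable, because $U$ and $X_t-X_s$ are. Let $r(x,y)=\int\rho\,\dd\Gamma>0$ be the density of $(X_s,X_t)$. By Fubini's theorem, for almost every $x$, the function $r(x,\cdot)$ belongs to $W^{1,1}(\R^d)$ and has weak gradient $\int\nabla_y\rho\,\dd\Gamma$. As $q_{s,t}(\cdot|x)$ is proportional to $r(x,\cdot)$, the pair is regular and
\[
2\nabla_y\log q_{s,t}(y|x)=\frac{\int2\nabla_y\rho\,\dd\Gamma}{\int\rho\,\dd\Gamma}=\E[U|X_s=x,X_t=y]-\frac{y-x}{t-s}.\qedhere
\]
\end{proof}

\section{Convergence Bounds in Kullback--Leibler Divergence}\label{app:kl}

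\subsection{Non-early-stopping regime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
a_k=\big\|\E[U|X_{t_k}]\big\|_2^2,\qquad c_k=\big\|\E[U|X_{t_k},X_{t_{k+1}}]\big\|_2^2.
\]
These numbers lie in $[0,\|U\|_4^2]$. By orthogonality,
\[
\big\|\E[U|X_{t_k},X_{t_{k+1}}]-\E[U|X_{t_i}]\big\|_2^2=c_k-a_i,\qquad i\in\{k,k+1\}.
\]
Lemmas~\ref{lem:entropy} and~\ref{lem:score} and the tower property therefore give
\begin{equation}\label{eq:reduction}
\KL(\nustar|\hat\nu_1)\le\frac{\varepsilon^2}4+\frac h4\sum_{k=0}^{N-1}(c_k-a_k).
\end{equation}

Let $j$ be the index such that $t_j\le1/2<t_{j+1}$. For $k<j$, apply Lemma~\ref{lem:bridge} with $F=U$ at the times $t_k<t_{k+1}\le1/2$. For $k>j$, apply it to the reversed interpolant at the times $1-t_{k+1}<1-t_k<1/2$. This is allowed because $U$ is a function of the endpoints, and reversal does not change $K$. We obtain
\[
c_k-a_k\le4h_{k+1}K^2\|U\|_4^2\quad(k<j),\qquad
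c_k-a_{k+1}\le4h_{k+1}K^2\|U\|_4^2\quad(k>j).
\]
The differences $a_{k+1}-a_k$ for $k>j$ telescope, and the steps add up to $1$. Hence
\begin{align*}
\sum_{k=0}^{N-1}(c_k-a_k)&=\sum_{k<j}(c_k-a_k)+\sum_{k>j}(c_k-a_{k+1})+(c_j-a_j)+(a_N-a_{j+1})\\
&\le(4K^2+2)\,\|U\|_4^2.
\end{align*}
Insert this in \eqref{eq:reduction} and use $\|U\|_4\le D+2J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We have $D\le\mathbf m_8[\mu]^{1/8}+\mathbf m_8[\nustar]^{1/8}\lesssim\sqrt d$, so $K^2\lesssim d$. Also $J\le\|\nabla\log\pi\|_{\mathrm L^4(\pi)}\le\|\nabla\log\pi\|_{\mathrm L^8(\pi)}$. Thus Theorem~\ref{thm:main} applies and gives \eqref{eq:new}. Inequality \eqref{eq:old} follows because $d+z^2\le2(d^2+z^4)$ for every $z\ge0$.
\end{proof}

\subsection{Early-stopping regime}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
Let $0\le s<t<1$. By \eqref{eq:step}, the law of $X_t$ given $X_s$ is a mixture of Gaussians with covariance $\sigma^2\Id$. The pair is therefore regular, and differentiating the mixture gives $\nabla_y\log q_{s,t}(X_t|X_s)=-\E[Z|X_s,X_t]/\sigma$. Since $\sigma/\tau-2/\sigma=-\sigma/(1-t)$, definition \eqref{eq:B} becomes
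\[
B_{s,t}=\E[V_s|X_s,X_t]-\frac{\sigma}{1-t}\,\E[Z|X_s,X_t].
\]
Apply Lemma~\ref{lem:bridge} with $F=V_s$, and use $\E[Z|X_s]=0$ and $\|Z\|_2=\sqrt d\le K^2/4$. This yields
\[
\big\|B_{s,t}-\E[B_{s,t}|X_s]\big\|_2\le(K^2+\sqrt d)\sqrt{\frac{2\tau}{(1-s)(1-t)}}\le2K^2\sqrt{\frac{\tau}{(1-s)(1-t)}}.
\]
Lemma~\ref{lem:entropy} now gives the KL bound. The two estimates of the sum follow from
\[
\sum_{k=0}^{N-1}\frac{h_{k+1}}{(1-t_k)(1-t_{k+1})}=\frac1\delta-1,\qquad
\sum_{k=0}^{N-1}\frac{h_{k+1}}{1-t_k}\le\int_0^{1-\delta}\frac{\dd t}{1-t}=\log\frac1\delta.\qedhere
\]
\end{proof}

\end{document}
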